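\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\sax}[1]{\ensuremath{({|}\mathrm{#1})}}
\newcommand{\rax}[1]{\ensuremath{({*}\mathrm{#1})}}

\title{Short Proofs of the Representation Theorems for Distance-Based Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann, Magidor and Schlechta characterized the revision operators that come
from a consistency and definability preserving pseudo-distance between models.
Their result covers symmetric pseudo-distances over any propositional
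language, and arbitrary pseudo-distances over a finite one.
We give a short proof of both cases, and of the underlying theorems on set
operators, under the original hypotheses.
The identity-respecting versions follow by changing the distance on the
diagonal. This shows that one postulate of the finite, not necessarily
symmetric characterization is redundant.
\end{abstract}

\section{Introduction}

\subsection{Overview and related work}

This paper simplifies the proof of the representation theorems of Lehmann,
Magidor and Schlechta \cite{LMS01}. A distance on a set $U$ defines an
operation on subsets of $U$: from $A$ and $B$ one forms the set $A\mid B$ of
points of $B$ nearest to $A$. When the points are models, this is a way of
revising the beliefs $A$ by the information $B$. The theorems say which
operations arise in this manner. One treats symmetric distances on a set of
any size, the other arbitrary distances on a finite set. Each has a version in
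which the distance must vanish exactly on the diagonal, and each has a
translation to logic. We prove all of these statements, which are
Propositions 2.2, 2.5, 3.1 and 3.2 of \cite{LMS01}. Apart from elementary
propositional logic, the only result we quote is Szpilrajn's order extension
theorem, on which the original proof also rests.

Both cases start from one short ranking lemma. Three observations then replace
most of the original argument.

First, in the symmetric case we rank ordered pairs of sets by a relation that
leads from $(X,X')$ to $(X',X'')$. The premises of the Loop postulate are
literally a chain of this relation, and the ranking comes out symmetric by
itself. The ranking lemma, used once in each argument, ends the proof. This
replaces the eleven-part Fact 2.3 and Fact 2.4 of \cite{LMS01}. No chain has
to be reshaped into a loop, and no strict inequality has to be traced along a
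chain.

Second, in the finite case we show that, for each point $m$ of $A$ nearest to
$B$, the set $A\mid B$ lies between $m\mid B$ and the intended answer. Lying
between these two sets is preserved by unions in the left argument, so it need
only be checked on doubletons containing $m$. This one step replaces the Or
lemma \cite[Lemma 2.6]{LMS01} and two separate inclusion proofs, the second of
which needs an exchange of quantifiers and a case distinction.

Third, respect of identity plays no part in either construction. It is
obtained afterwards by resetting the diagonal. As a result, the postulate
\sax{A4} of \cite{LMS01}, and the extra clause in the relation that
accompanies it, can be dropped.

\subsubsection{Related work}

The postulational study of revision goes back to \cite{AGM85}. The finite
symmetric case of the theorems appeared in \cite{SLM96}, and the full results
in \cite{LMS01}. The symmetric theorem is restated in \cite{Ben06} and
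\cite{GS08}; the latter refers for the proof to \cite{LMS01} and to the book
\cite{Sch04}. The finite theorem is quoted in \cite{BLS99}, where its direct
analogue for three arguments is shown to fail. Ben-Naim \cite{Ben06},
extending work of Schlechta, proved that distance operators on an infinite set
have no characterization by finite, universally quantified conditions. This
explains why the postulates involve chains of unbounded length. We know of no
earlier proof simpler than that of \cite{LMS01}, and our comparisons are with
it. We have not been able to consult \cite{Sch04}.

Several ingredients below are not new. The plan of ranking pairs of sets by
order extension, and then restricting to singletons, is that of \cite{LMS01}.
In choice theory, the use of order extension for this purpose is due to
Richter \cite{Ric66}. Describing a preorder by its lower sets is folklore.
For the relation $R$ of Section \ref{sec:gen}, part (ii) of our ranking lemma
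is \cite[Lemma 2.7]{LMS01}; we prove it in a form that serves both cases.
Covering a set by doubletons with a common point is also a device of
\cite{LMS01}. Finally, our rule (\ref{eq:union}) is modelled on a property of
distance-based revision noted in Section 1.3.3 of that paper. Here it is
derived from the postulates and used to prove completeness.

\subsubsection{Structure of this paper}

Sections 1.2 and 1.3 fix the terminology, which follows \cite{LMS01}.
Section 2 contains the proofs for set operators: the common lemmas in
Section 2.1, the symmetric case in Section 2.2, and the finite case in
Section 2.3. Section 3 carries the results over to theories.

\subsection{Belief revision}

\begin{notation}
We work in classical propositional logic. A language is finite if it has
finitely many variables, and a theory is any set of formulas. We write $M(T)$
for the set of models of $T$, $\Cn(T)$ for its deductive closure, and $\Th(X)$
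for the set of formulas true in all models in $X$. Further, $\Con(T,T')$ says
that $T\cup T'$ is consistent, $T\vdash T'$ says that $T'\subseteq\Cn(T)$, and
$T\vee T'=\{\phi\vee\phi':\phi\in T,\ \phi'\in T'\}$.
\end{notation}

A revision operator assigns a theory $T*T'$ to any two consistent theories $T$
and $T'$. We shall need the following AGM postulates, in the form given to
them in \cite{LMS01}.
\begin{itemize}
\item[\rax{0}] If $\Cn(T)=\Cn(S)$ and $\Cn(T')=\Cn(S')$, then $T*T'=S*S'$.
\item[\rax{1}] $T*T'$ is consistent and deductively closed.
\item[\rax{2}] $T'\subseteq T*T'$.
\item[\rax{3}] If $\Con(T,T')$, then $T*T'=\Cn(T\cup T')$.
\end{itemize}

\subsection{Revision based on pseudo-distances}

\begin{definition}
A \emph{pseudo-distance} on $U$ is a map $d$ from $U\times U$ to a totally
ordered set $Z$. It is \emph{symmetric} if $d(a,b)=d(b,a)$ for all $a,b$. It
\emph{respects identity} if $Z$ has a least element $0$, and $d(a,b)=0$ holds
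exactly when $a=b$.
\end{definition}

\begin{definition}
Let $A,B\subseteq U$. A \emph{closest pair} of $A\times B$ is a pair
$(a,b)\in A\times B$ with $d(a,b)\le d(a',b')$ for all $(a',b')\in A\times B$.
The set of second coordinates of these pairs is written $A\mid_d B$.

We say that $d$ \emph{represents} a binary operation $\mid$ on sets if
$A\mid B=A\mid_d B$ throughout the domain of $\mid$. A pseudo-distance $d$ on
models represents a revision operator $*$ if $T*T'=\Th(M(T)\mid_d M(T'))$ for
all consistent $T,T'$.
\end{definition}

\section{The algebraic representation results}

\subsection{Introduction}

Throughout Section 2, $U$ is a non-empty set, and $\Y$ is a family of
non-empty subsets of $U$ that contains all singletons and is closed under
finite unions. We fix an operation ${\mid}:\Y\times\Y\to\Y$. In particular,
$A\mid B$ is never empty. These are the standing assumptions of
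\cite[Section 2.1]{LMS01}, except that closure under non-empty intersections
will not be needed.

\begin{notation}
The letters $A,B,X$, with or without primes and indices, range over $\Y$. We
write $a$ for $\{a\}$. A set \emph{meets} another if their intersection is
non-empty. The reflexive and transitive closure of a relation $Q$ is $Q^*$.
\end{notation}

Two conditions are common to both cases:
\begin{itemize}
\item[\sax{1}] $A\mid B\subseteq B$.
\item[\sax{2}] If $A$ meets $B$, then $A\mid B=A\cap B$.
\end{itemize}

We begin with the ranking lemma. It uses Szpilrajn's theorem \cite{Szp30}:
every partial order on a set is contained in a total order on that set.

\begin{lemma}\label{lem:rank}
Assume \sax{1}, and let $Q$ be a relation on $\Y\times\Y$ such that, for all
$A,B,B'$,
\begin{equation}\label{eq:hyp}
(A,B)\,Q^*\,(A,B')\quad\Longleftrightarrow\quad
A\mid(B\cup B')\text{ meets }B.
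\end{equation}
Then there is a map $\rho$ from $\Y\times\Y$ to a totally ordered set with the
following properties.
\begin{itemize}
\item[(i)] If $p\,Q\,q$, then $\rho(p)\le\rho(q)$. If $\rho(p)=\rho(q)$, then
$p\,Q^*q$.
\item[(ii)] $\rho(A,B)=\min_{b\in B}\rho(A,b)$, and the minimum is attained
exactly at the points of $A\mid B$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\rho(p)=\{q: q\,Q^*p\}$, and order these sets by a total order that
extends inclusion. Since $Q^*$ is reflexive and transitive,
$\rho(p)\subseteq\rho(q)$ is equivalent to $p\,Q^*q$. This gives (i).

Let $b\in B$, so that $B\cup\{b\}=B$. By \sax{1}, $A\mid B$ meets $B$, so
(\ref{eq:hyp}) gives $\rho(A,B)\subseteq\rho(A,b)$. Again by (\ref{eq:hyp}),
the reverse inclusion holds iff $b\in A\mid B$. As $A\mid B$ is a non-empty
subset of $B$, (ii) follows.
\end{proof}

The next lemma settles respect of identity for both cases at once.

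\begin{lemma}\label{lem:id}
The operation $\mid$ is represented by an identity-respecting pseudo-distance
iff it is represented by some pseudo-distance and satisfies \sax{2}. The same
holds if both pseudo-distances are required to be symmetric.
\end{lemma}

\begin{proof}
If a pseudo-distance respects identity and $A$ meets $B$, then the closest
pairs of $A\times B$ are the pairs $(a,a)$ with $a\in A\cap B$. Hence \sax{2}
is necessary.

Conversely, let $d$ represent $\mid$ and assume \sax{2}. Add a new least
element $0$ to the values of $d$. Put $e(a,a)=0$, and $e(a,b)=d(a,b)$ for
$a\ne b$. Then $e$ respects identity, and is symmetric if $d$ is. If $A$ meets
$B$, then $A\mid_e B=A\cap B=A\mid B$. Otherwise $e$ agrees with $d$ on
$A\times B$, and again $A\mid_e B=A\mid B$.
\end{proof}

The following remarks will give the easy directions.

\begin{fact}\label{fact:sound}
Let $d$ represent $\mid$. Then \sax{1} holds, $d$ has a minimum $\delta(A,B)$
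on each $A\times B$, and:
\begin{itemize}
\item[(a)] if $\delta(A,B)\le\delta(A,B')$, then
$A\mid B\subseteq A\mid(B\cup B')$;
\item[(b)] if $\delta(A,B)\le\delta(A',B)$, then
$A\mid B\subseteq (A\cup A')\mid B$;
\item[(c)] if $A\mid(B\cup B')$ meets $B$, then $\delta(A,B)\le\delta(A,B')$;
\item[(d)] if $(A\cup A')\mid B\ne A'\mid B$, then
$\delta(A,B)\le\delta(A',B)$.
\end{itemize}
\end{fact}

\begin{proof}
Condition \sax{1} holds by definition, and the minimum exists because
$A\mid B\neq\emptyset$. In (a) and (b), the closest pairs of $A\times B$
remain closest in the larger product. In (c), some closest pair of
$A\times(B\cup B')$ lies in $A\times B$. For (d), if
$\delta(A',B)<\delta(A,B)$, then $(A\cup A')\times B$ and $A'\times B$ have
the same closest pairs.
\end{proof}

\subsection{The result for symmetric pseudo-distances}

In this section $U$ may be infinite. The standing assumption on singletons is
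not repeated in the statement of \cite[Proposition 2.2]{LMS01}, but it is used
in the proof there. It cannot be omitted.

\begin{example}
Take $U=\{1,2\}$ and the family $\{\{1\},U\}$. Let $\{1\}\mid U=U$, and let
all other values of $\mid$ be $\{1\}$. Then \sax{1} holds, and so does the
Loop condition below, since every set in it contains $1$. If $d$ is symmetric
and $U\mid_d U=\{1\}$, then $(1,1)$ is the only closest pair of $U\times U$,
so $\{1\}\mid_d U=\{1\}$. Thus no symmetric $d$ represents $\mid$.
\end{example}

\begin{proposition}[{\cite[Proposition 2.2]{LMS01}}]\label{prop:sym}
Under the assumptions of Section 2.1, consider the Loop condition:
\begin{itemize}
\item[\sax{S1}] Let $k\ge1$ and $X_{k+1}=X_0$. If
$X_i\mid(X_{i-1}\cup X_{i+1})$ meets $X_{i-1}$ for $i=1,\dots,k$, then
$X_0\mid(X_k\cup X_1)$ meets $X_1$.
\end{itemize}
(a) Some symmetric pseudo-distance represents $\mid$ iff \sax{1} and \sax{S1}
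hold.

\noindent
(b) Some symmetric, identity-respecting pseudo-distance represents $\mid$ iff
\sax{1}, \sax{2} and \sax{S1} hold.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:id}, it suffices to prove (a). Let $L$ be the relation on
$\Y\times\Y$ whose only instances are
\[
(X,X')\,L\,(X',X'')\quad\text{when}\quad X'\mid(X\cup X'')\text{ meets }X.
\]
A chain of $k$ steps of $L$ has the form
\begin{equation}\label{eq:chain}
(X_0,X_1)\,L\,(X_1,X_2)\,L\cdots L\,(X_k,X_{k+1}),
\end{equation}
and for $X_{k+1}=X_0$ its steps are exactly the premises of \sax{S1}.

Assume \sax{1} and \sax{S1}. By \sax{1}, we always have $(A,B)\,L\,(B,A)$.
We check (\ref{eq:hyp}) for $L$. If $A\mid(B\cup B')$ meets $B$, then
$(A,B)\,L\,(B,A)\,L\,(A,B')$. Conversely, take a chain from $(A,B)$ to
$(A,B')$ and append the step to $(B',A)$. The result is a chain
(\ref{eq:chain}) with $X_0=X_{k+1}=A$, $X_1=B$ and $X_k=B'$. By \sax{S1},
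$A\mid(B\cup B')$ meets $B$.

Take $\rho$ from Lemma \ref{lem:rank}, and put $d(a,b)=\rho(a,b)$. Since
$(A,B)\,L\,(B,A)$ for all $A,B$, part (i) shows that $\rho$, and hence $d$, is
symmetric. By (ii),
\[
\rho(A,b)=\rho(b,A)=\min_{a\in A}\rho(b,a)=\min_{a\in A}d(a,b).
\]
By (ii) once more, $A\mid B$ consists of those $b\in B$ for which this value
is least. That is, $A\mid B=A\mid_d B$.

For the easy direction, let a symmetric $d$ represent $\mid$. By Fact
\ref{fact:sound}, \sax{1} holds. The function $\delta$ is symmetric, so by
part (c) of that fact it does not decrease along $L$. The premises of \sax{S1}
therefore give $\delta(X_0,X_1)\le\delta(X_k,X_0)=\delta(X_0,X_k)$. By part
(a), $X_0\mid(X_k\cup X_1)$ contains $X_0\mid X_1$, and so meets $X_1$.
\end{proof}

\subsection{The result for not necessarily symmetric
pseudo-distances}\label{sec:gen}

In this section $U$ is finite, so $\Y$ consists of all its non-empty subsets.

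\begin{definition}
Let $R$ be the least relation on $\Y\times\Y$ such that
\begin{itemize}
\item[(R1)] $(A,B)\,R\,(A,B')$ if $A\mid(B\cup B')$ meets $B$;
\item[(R2)] $(A,B)\,R\,(A',B)$ if $(A\cup A')\mid B\ne A'\mid B$.
\end{itemize}
Let $R_0$ be the least extension of $R$ such that
\begin{itemize}
\item[(R3)] $(A,B)\,R_0\,(A',B')$ if $A$ meets $B$.
\end{itemize}
\end{definition}

Part (a) below and the equivalence of (b1) and (b2) make up
\cite[Proposition 2.5]{LMS01}. The further equivalence with (b3) shows that
\sax{A4} and (R3) are superfluous.

\begin{proposition}\label{prop:gen}
Let $U$ be finite, and consider the conditions:
\begin{itemize}
\item[\sax{A1}] $(A\cup A')\mid B\subseteq(A\mid B)\cup(A'\mid B)$.
\item[\sax{A2}] If $(A,B)\,R^*(A,B')$, then $A\mid B\subseteq A\mid(B\cup B')$.
\item[\sax{A3}] If $(A,B)\,R^*(A',B)$, then $A\mid B\subseteq(A\cup A')\mid B$.
\item[\sax{A4}] If $(A,B)\,R^*(A',B')$ and $A'$ meets $B'$, then $A$ meets $B$.
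\end{itemize}
(a) Some pseudo-distance represents $\mid$ iff \sax{1} and \sax{A1}--\sax{A3}
hold.

\noindent
(b) The following are equivalent.
\begin{itemize}
\item[(b1)] Some identity-respecting pseudo-distance represents $\mid$.
\item[(b2)] \sax{1}, \sax{2} and \sax{A1}--\sax{A4} hold, with $R_0$ in place
of $R$.
\item[(b3)] \sax{1}, \sax{2} and \sax{A1}--\sax{A3} hold.
\end{itemize}
\end{proposition}

\begin{proof}
(a) \emph{Soundness.} Let $d$ represent $\mid$. By Fact \ref{fact:sound},
\sax{1} holds, and by parts (c) and (d) the function $\delta$ does not
decrease along $R$. Parts (a) and (b) then give \sax{A2} and \sax{A3}. A
closest pair of $(A\cup A')\times B$ is also closest in whichever of
$A\times B$ and $A'\times B$ contains it. This gives \sax{A1}.

\medskip
\emph{Completeness.} Assume \sax{1} and \sax{A1}--\sax{A3}. The relation $R$
satisfies (\ref{eq:hyp}): one direction is (R1), and the other follows from
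\sax{A2}, because $A\mid B$ is a non-empty subset of $B$. Take $\rho$ from
Lemma \ref{lem:rank}, and put $d(a,b)=\rho(a,b)$. We have
\begin{equation}\label{eq:union}
(X\cup X')\mid B=
\begin{cases}
X\mid B & \text{if }\rho(X,B)<\rho(X',B),\\
(X\mid B)\cup(X'\mid B) & \text{if }\rho(X,B)=\rho(X',B).
\end{cases}
\end{equation}
Indeed, in the first case (i) excludes $(X',B)\,R\,(X,B)$, so (R2) gives the
equality. In the second, (i) says that $R^*$ relates the two pairs in both
directions, so \sax{A3} gives $\supseteq$, while \sax{A1} gives $\subseteq$.

Fix $A$ and $B$, and let $N$ be the non-empty set of points $a\in A$ at which
$\rho(a,B)$ is least. By (ii), $\rho(a,B)=\min_{b\in B}d(a,b)$, and this
minimum is attained exactly on $a\mid B$. Hence
\begin{equation}\label{eq:target}
A\mid_d B=\bigcup_{m\in N}(m\mid B).
\end{equation}
Fix $m\in N$, and call $X\in\Y$ \emph{good} if
\[
m\mid B\ \subseteq\ X\mid B\ \subseteq\ A\mid_d B .
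\]
For $a\in A$, the set $\{m,a\}$ is good: by (\ref{eq:union}), $\{m,a\}\mid B$
is $m\mid B$ if $a\notin N$, and $(m\mid B)\cup(a\mid B)$ if $a\in N$. The
union of two good sets $X,X'$ is good: by (\ref{eq:union}), $(X\cup X')\mid B$
is $X\mid B$, or $X'\mid B$, or their union. So the finite union
$A=\bigcup_{a\in A}\{m,a\}$ is good, that is,
$m\mid B\subseteq A\mid B\subseteq A\mid_d B$. This holds for every $m\in N$,
and (\ref{eq:target}) yields $A\mid B=A\mid_d B$.

\medskip
(b) Since $R\subseteq R_0$, (b2) implies (b3). By (a) and Lemma \ref{lem:id},
(b3) implies (b1). Finally, let $d$ be as in (b1). Then \sax{2} holds by Lemma
\ref{lem:id}, and $\delta(A,B)=0$ iff $A$ meets $B$. So $\delta$ does not
decrease along $R_0$ either. This gives \sax{A4} for $R_0$, and the soundness
argument of (a) gives the other conditions of (b2).
\end{proof}

\section{The logical representation results}

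\subsection{Introduction}

The passage to theories is the same as in \cite{LMS01}. We carry it out once
for both cases. Let $U$ be the set of models of a propositional language, and
let $\Y=\{M(T):T\text{ consistent}\}$. This family satisfies the assumptions
of Section 2.1, since $\{m\}=M(\Th(\{m\}))$ and $M(T)\cup M(T')=M(T\vee T')$.

\begin{definition}
A pseudo-distance $d$ on $U$ is \emph{consistency preserving} if
$M(T)\mid_d M(T')$ is non-empty for all consistent $T,T'$. It is
\emph{definability preserving} if each of these sets has the form $M(S)$ for
some theory $S$.
\end{definition}

An operator represented by a consistency preserving pseudo-distance satisfies
\rax{0} and \rax{1}: its values depend only on sets of models, and are
theories of non-empty sets of models. In proving the equivalences below we may
therefore assume these two postulates. They ensure that
\[
M(T)\mid M(T'):=M(T*T')
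\]
is a well-defined operation $\Y\times\Y\to\Y$.

\begin{lemma}\label{lem:dict}
Assume \rax{0} and \rax{1}. A pseudo-distance represents $\mid$ iff it is
consistency and definability preserving and represents $*$. Moreover, \rax{2}
is equivalent to \sax{1}, and \rax{3} to \sax{2}.
\end{lemma}

\begin{proof}
Let $T,T'$ be consistent, and put $W=M(T)\mid_d M(T')$. If $W=M(T*T')$, then
$W$ is definable, and by \rax{1} it is non-empty and $\Th(W)=T*T'$.
Conversely, if $W$ is definable and $\Th(W)=T*T'$, then
$W=M(\Th(W))=M(T*T')$. The last two equivalences hold because $T*T'$ is
deductively closed and $M(T\cup T')=M(T)\cap M(T')$.
\end{proof}

\subsection{The symmetric case}

Here and in Section 3.3, the variables in the postulates range over consistent
theories.
\begin{itemize}
\item[\rax{S1}] Let $k\ge1$ and $T_{k+1}=T_0$. If
$\Con(T_{i-1},T_i*(T_{i-1}\vee T_{i+1}))$ for $i=1,\dots,k$, then
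$\Con(T_1,T_0*(T_k\vee T_1))$.
\end{itemize}

\begin{proposition}[{\cite[Proposition 3.1]{LMS01}}]
Let $*$ be a revision operator over any propositional language.

\noindent
(a) Some symmetric, consistency and definability preserving pseudo-distance
represents $*$ iff \rax{0}--\rax{2} and \rax{S1} hold.

\noindent
(b) Some such pseudo-distance that also respects identity represents $*$ iff
\rax{0}--\rax{3} and \rax{S1} hold.
\end{proposition}

\begin{proof}
The map $M$ turns $\vee$ into $\cup$, and $\Con(S,T)$ says that $M(S)$ meets
$M(T)$. So \rax{S1} is equivalent to \sax{S1}. Apply Lemma \ref{lem:dict} and
Proposition \ref{prop:sym}.
\end{proof}

\subsection{The not necessarily symmetric case}

Let the language be finite. Then $U$ is finite and all its subsets are
definable, so every pseudo-distance is consistency and definability
preserving. On pairs of consistent theories, let $R$ be the least relation
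such that $(S,T)\,R\,(S,T')$ if $\Con(S*(T\vee T'),T)$, and $(S,T)\,R\,(S',T)$
if $(S\vee S')*T\ne S'*T$. Let $R_0$ be the least extension of $R$ such that
$(S,T)\,R_0\,(S',T')$ if $\Con(S,T)$. The postulates are:
\begin{itemize}
\item[\rax{A1}] $(S\vee S')*T\vdash(S*T)\vee(S'*T)$.
\item[\rax{A2}] If $(S,T)\,R^*(S,T')$, then $S*T\vdash S*(T\vee T')$.
\item[\rax{A3}] If $(S,T)\,R^*(S',T)$, then $S*T\vdash(S\vee S')*T$.
\item[\rax{A4}] If $(S,T)\,R^*(S',T')$ and $\Con(S',T')$, then $\Con(S,T)$.
\end{itemize}
The next result is \cite[Proposition 3.2]{LMS01}, with its last sentence
added.

\begin{proposition}
Let $*$ be a revision operator over a finite propositional language.

\noindent
(a) Some pseudo-distance represents $*$ iff \rax{0}--\rax{2} and
\rax{A1}--\rax{A3} hold.

\noindent
(b) Some identity-respecting pseudo-distance represents $*$ iff
\rax{0}--\rax{3} and \rax{A1}--\rax{A4} hold with $R_0$ in place of $R$.
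This is also equivalent to \rax{3} together with the conditions of (a).
\end{proposition}

\begin{proof}
The symbols $\vee$ and $\Con$ translate as before. In addition, $S\vdash T$
says that $M(S)\subseteq M(T)$, and deductively closed theories are equal iff
they have the same models. So $R$ or $R_0$ holds between two pairs of theories
iff it holds between the corresponding pairs of model sets. Under \rax{2},
which both sides of each equivalence imply, the relations on model sets are
reflexive, so the same correspondence holds for $R^*$ and $R_0^*$. Hence each
of \rax{A1}--\rax{A4} is equivalent to its counterpart among
\sax{A1}--\sax{A4}. Apply Lemma \ref{lem:dict} and Proposition
\ref{prop:gen}.
\end{proof}

\section{Conclusion}

In both theorems, the postulates provide a ranking under which $A\mid B$ is
found by minimizing in the right argument. Symmetry transfers this property to
the left argument at once. Without symmetry, the union rule (\ref{eq:union})
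does that work when $U$ is finite. Respect of identity costs exactly one
further postulate, \sax{2} or \rax{3}, in either case.

Finiteness enters the proof of Proposition \ref{prop:gen} twice: it makes $N$
non-empty, and it makes $A$ a finite union of doubletons. We do not address
the infinite, not necessarily symmetric case, which \cite{LMS01} leaves open
for postulates of this kind.

\end{document}
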